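# How Many Objectives Does Pessimism Need? The Price of Making a Target a Lower Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic algorithms for offline constrained multi-objective reinforcement learning raise each objective by its own uncertainty. This is sound when the target is a lower set, and any convex target becomes one after its $D$ objectives are re-encoded as $M$ new ones. We ask what the re-encoding costs statistically.

The cost is governed by the *loss* of the encoding, the factor by which it inflates uncertainty relative to the tolerance of the target. For $M\ge 2D$, we show that the optimal worst-case loss is $\Theta(\max\{1,\sqrt{D/\log(M/D)}\})$. Polynomially many objectives can therefore waste a factor of nearly $D$ in data. For tolerance regions within a factor $d>1$ of an ellipsoid, loss $1+\epsilon$ takes $D\,\epsilon^{-d^2+o(1)}$ objectives in high dimension, and the exponent $d^2$ is exact. Finally, $O(D2^D\log D)$ objectives always give loss exactly one.

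## 1 Introduction

A constrained multi-objective Markov decision process (CMOMDP) asks for a policy whose vector of $D$ expected costs lies in a convex target set. For the offline problem, Wu et al. (2021) proposed the algorithm PEDI, which adds an uncertainty bonus to every objective. The inflated vector dominates the true one, so it certifies feasibility provided the target is a *lower set*, meaning that it is closed under decreasing coordinates.

Targets that ask for a statistic to be matched within a tolerance are not lower sets. Appendix B.2 of Wu et al. handles such targets by a lift to at most $D2^D$ objectives. As a statement about sets, this can be done with $D+1$. However, the bonuses are added after lifting, and they move the estimate outside the image of the lift. Two lifts of the same target may thus need very different amounts of data. This leads to our question:

*How many objectives are needed to make a target a lower set without magnifying the uncertainty?*

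We measure errors in a norm whose unit ball $\mathcal T$ describes the tolerance of the target. For a target $x_0+r\mathcal T$, this norm decides feasibility. Our contributions are as follows.

1. We define the loss of a lift and show that it controls the error of objective-wise pessimism from above and below. The lower bound holds for every valid choice of bonuses (Theorems 1 and 2).
2. We determine the optimal loss up to absolute constants for every $M\ge2D$ and every eccentricity of $\mathcal T$ (Theorem 3). Bounded loss can require $2^{\Omega(D)}$ objectives.
3. We find the exact exponent at which the loss approaches one when the eccentricity is bounded (Theorem 4).
4. We construct an exactly lossless lift with $O(D2^D\log D)$ objectives for every $\mathcal T$, including curved ones (Theorem 5).

### 1.1 Related work

**Offline and constrained reinforcement learning.** Uncertainty quantifiers and the analysis of pessimism come from Jin et al. (2021). Dual methods for convex targets appear in Miryoosefi et al. (2019), Yu et al. (2021) and Wu et al. (2021), and Theorem 1 adapts their argument. Chen et al. (2022) give near-optimal offline rates for linear inequality constraints, where no lift is needed.

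**Changing the number of objectives.** Miura (2023) studies which sets of policies vector rewards can express. Two recent papers (arXiv:2502.20957 and arXiv:2612.42036) reduce the number of objectives while preserving Pareto information. Fawzi et al. (2022) survey representations of convex sets as projections. These works do not ask how a representation transforms uncertainty.

**Convex geometry.** The best general upper bounds we know on the loss come from John's theorem, which gives $\sqrt D$, and from approximating $\mathcal T$ by a polytope with $M$ facets. In the coarse range, Barvinok (2014) gives the factor $O\big(\sqrt{(D/\log M)\log(D/\log M)}\big)$. In the fine range, even the Euclidean ball needs order $\epsilon^{-(D-1)/2}$ facets for fixed $D$ (Dudley, 1974). By using general lower sets, we remove Barvinok's extra logarithm, obtain an exponent independent of $D$, and reach $\epsilon=0$.

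Up to a factor of two in $M$, our problem is that of embedding a normed space into an $M$-dimensional space with a 1-unconditional basis. We do not know of earlier versions of Theorems 3–5 in that language either.

Several ingredients are borrowed. The hard body in Theorem 3 follows the use of Kashin's (1977) theorem by Figiel and Johnson (1980), and the Gaussian volume argument follows Gluskin (1989). Averaging over a cap or over a random codebook is familiar from private and quantized mean estimation (Bhowmick et al., 2018; Gandikota et al., 2021). The random covering in Theorem 5 is in the style of Rogers (1957).

## 2 Preliminaries

Inequalities and absolute values of vectors are coordinatewise, and $y_\pm=\max\{\pm y,0\}$. We fix a norm $\|\cdot\|$ on $\mathbb R^D$ with unit ball $\mathcal T$ and dual unit ball $\mathcal T^\circ$. The Euclidean unit ball is $\mathbb B$.

The *eccentricity* $d(\mathcal T)$ is the least $d$ such that $d^{-1}\mathbb B\subseteq\mathcal T\subseteq\mathbb B$ after a linear change of coordinates. John's theorem gives $d(\mathcal T)\le\sqrt D$. We write $\bar\Phi$ for the standard normal tail and $\ell=\log(M/D)$. The letters $c,C$ denote positive absolute constants.

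### 2.1 CMOMDPs and uncertainty quantifiers

We consider finite state and action spaces, horizon $H$, kernels $\mathcal P_h$, and mean costs $c_h(s,a)\in\mathcal T$. The vector value function of a policy $\pi$ is $V_h^\pi$, and $V^\pi$ is its value at the initial state.

The goal is to minimize $F(V^\pi)$, where $F$ is convex and 1-Lipschitz for $\|\cdot\|$. After rescaling, this covers a preference function plus a multiple of the distance to a convex target $\mathcal W^*$.

**Definition 1 (Uncertainty quantifier).** Let $\widehat{\mathcal P}_h,\widehat c_h$ be estimates. A quantifier assigns to each $(h,s,a)$ numbers $\Gamma_h(s,a,s')$ and finitely many vectors $z_j\in\mathbb R^D$. It is *valid* if, for every $(h,s,a,s')$,
$$|\widehat{\mathcal P}_h-\mathcal P_h|(s'\mid s,a)\le\Gamma_h(s,a,s'),\qquad (c_h-\widehat c_h)(s,a)\in\sum_j[-1,1]\,z_j .$$

The quantifiers of Wu et al. are the case in which the $z_j$ are multiples of coordinate vectors. We put $\gamma_h^c=\sum_j\|z_j\|$ and $\gamma_h^P=\sum_{s'}\Gamma_h(\cdot,\cdot,s')$. The intrinsic uncertainty of $\pi$, measured before any lifting, is
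$$U(\pi)=\sum_{h=1}^H\mathbb E_\pi\big[\gamma_h^c(s_h,a_h)+30H\gamma_h^P(s_h,a_h)\big].$$

### 2.2 Lifts and their loss

A *lift* is a matrix $B\in\mathbb R^{M\times D}$ with nonzero rows $b_i$. It replaces the cost $c_h$ by $Bc_h$. Shifting and rescaling these costs into $[0,1]^M$ does not change the loss defined below.

If a value is known to lie in $x+\sum_j[-1,1]v_j$, the smallest pessimistic estimate of its lift is $Bx+\sum_j|Bv_j|$. A lower set that accepts this estimate must also accept everything below it. This motivates the following definition.

**Definition 2 (Loss).** With the supremum taken over $x$ and finite families $(v_j)$,
$$\lambda(\mathcal T,B)=\sup\Big\{\|x\|:\ Bx\le\sum_j|Bv_j|,\ \ \sum_j\|v_j\|\le1\Big\}\in[1,\infty].$$

For $\lambda\ge1$, define the compact convex set
$$\Omega_\lambda=\{w\in\mathbb R_+^M:\ w\cdot|Bv|\le\lambda\|v\|\text{ for all }v\}.$$

**Proposition 1.** *The following are equivalent.*

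(a) *$\lambda(\mathcal T,B)\le\lambda$.*

(b) *Every $\theta\in\mathcal T^\circ$ equals $B^\top w$ for some $w\in\Omega_\lambda$.*

(c) *Every nonempty closed convex $\mathcal W^*$ equals $\{x:Bx\in\mathcal L\}$ for a closed convex lower set $\mathcal L$ that contains $Bx+\sum_j|Bv_j|$ whenever $x+\lambda(\sum_j\|v_j\|)\mathcal T\subseteq\mathcal W^*$.*

(d) *Statement (c) holds for the single target $\mathcal W^*=\mathcal T$.*

The proof is in Appendix A.1. The loss is thus exactly the factor by which the lift enlarges the safety margin required by the triangle inequality.

Repeating or positively rescaling rows does not change the loss. The new objectives in the illustration of Wu et al. are copies of $c^i$ and $H-c^i$, so that lift has the same loss as the doubling $x\mapsto(x,-x)$. Doubling is lossless for the Euclidean norm, which they use to measure violation. We will see that it can be far from lossless relative to the target's own tolerance.

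**Remark 1 (Unconditional embeddings).** The formula $N(y)=\inf\{\sum_j\|v_j\|:|y|\le\sum_j|Bv_j|\}$ defines a 1-unconditional norm with $N(Bx)\le\|x\|\le\lambda(\mathcal T,B)N(Bx)$. Conversely, an embedding $E$ of distortion $\lambda$ into a 1-unconditional space gives the lift $x\mapsto(Ex,-Ex)$, whose loss is at most $\lambda$.

## 3 Pessimistic dual iteration on a lift

This section connects the loss to learning. Let $\lambda=\lambda(\mathcal T,B)<\infty$ and $F^*(\theta)=\max_{\|x\|\le H}\{\theta\cdot x-F(x)\}$.

**Algorithm 1 (Lifted dual iteration).** Start from any $w^1\in\Omega_\lambda$. For $k=1,\dots,K$:

1. Set $V^k_{H+1}=0\in\mathbb R^M$. For $h=H,\dots,1$, compute
$$Q_h^k(s,a)=B\widehat c_h(s,a)+\widehat{\mathcal P}_hV^k_{h+1}(s,a)+\sum_j|Bz_j|+\sum_{s'}\Gamma_h(s,a,s')|V^k_{h+1}(s')|.$$
Let $\pi_h^k(s)$ minimize $w^k\cdot Q_h^k(s,\cdot)$, breaking ties by the smaller sum of coordinates. Set $V_h^k(s)=Q_h^k(s,\pi_h^k(s))$.
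2. Obtain $w^{k+1}\in\Omega_\lambda$ by a projected supergradient step on $f_k(w)=w\cdot V_1^k(s_1)-F^*(B^\top w)$.

Return the uniform mixture $\widehat\pi$ of $\pi^1,\dots,\pi^K$.

With the standard step sizes, the average regret $\epsilon_K$ of Step 2 is $O(K^{-1/2})$ for fixed inputs (Zinkevich, 2003).

**Theorem 1 (Upper bound).** *Suppose the quantifier is valid. Let $\pi$ be any Markov policy such that $\gamma_h^c(s,a)\le1$ and $\gamma_h^P(s,a)\le1/H$ whenever $\pi_h(a\mid s)>0$. Then*
$$F(V^{\widehat\pi})\le F(V^\pi)+2\lambda(\mathcal T,B)\,U(\pi)+\epsilon_K .$$

The proof is in Appendix A.2. In particular, take $F(x)=\|x-x_0\|$ and suppose $V^\pi=x_0$. Then $\widehat\pi$ meets the target $x_0+r\mathcal T$ once $2\lambda U(\pi)+\epsilon_K\le r$.

Sharper bonuses cannot remove the factor $\lambda$. To state this, define a *witness* to be a vector $x$, points $u_1,\dots,u_J\in\mathcal T$ and probabilities $p_j$ such that $\sum_jp_j|Bu_j|$ has positive entries and dominates $Bx$. Its *strength* is $\|x\|$. The supremum of all strengths is $\lambda(\mathcal T,B)$, since positivity can be arranged by putting a small weight on a basis and shrinking $x$ slightly.

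**Theorem 2 (Lower bound).** *Take a witness of strength $\lambda>0$, an integer $n\ge\lambda^2$, and $\xi\in(0,1)$. Put $r=\lambda/(128\sqrt n)$. There is a CMOMDP with $H=2$ and target $r\mathcal T$ whose only unknowns are second-step mean costs, each observed $n$ times, such that the following hold with probability at least $1-\xi$.*

(i) *Some policy $\pi$ has $V^\pi=0$, and $U(\pi)\le C\sqrt{\log(2J/\xi)/n}$ under a valid quantifier.*

(ii) *Replace each unknown lifted cost by any vector that dominates both its empirical mean and its true mean. Then the only policy with an undominated pessimistic value has $\|V^{\widehat\pi}\|=2r$, and so is infeasible.*

The proof is in Appendix A.3. Part (ii) covers every valid nonnegative objective-wise bonus, including that of Algorithm 1. Such methods still fail with $\lambda^2/(128r)^2$ observations per state. In the same instance, choosing the action with the least $\|\widehat V\|+U$ succeeds with $O(\log(2J/\xi)/r^2)$ observations. Up to the confidence logarithm, the lift multiplies the sample size by the square of its loss.

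## 4 The optimal loss

We now optimize the lift. Define
$$\Lambda(D,M,d)=\sup_{d(\mathcal T)\le d}\ \inf_{B\in\mathbb R^{M\times D}}\lambda(\mathcal T,B).$$
The proofs for this section are in Appendix B.

### 4.1 The trade-off up to constants

**Theorem 3.** *For all $M\ge2D$ and $1\le d\le\sqrt D$,*
$$c\max\Big\{1,\frac d{\sqrt{\log(M/D)}}\Big\}\le\Lambda(D,M,d)\le1+\frac{Cd}{\sqrt{\log(M/D)}}.$$
*For each $D$ and $d$, a single body gives the lower bound for all $M$. Every lift of it has a witness of strength at least $cd/\sqrt{\log(M/D)}$ with $J=2D$.*

Taking $d=\sqrt D$ covers all norms. By Theorem 2, objective-wise pessimism can then need $\Omega\big(D/(\log(M/D)\log(2D/\xi))\big)$ times more data than necessary, whichever lift is used.

The same argument settles an explicit target that arises when matching a matrix of feature moments.

**Corollary 1.** *Let $\mathcal T$ be the nuclear-norm ball of $m\times m$ matrices, so that $D=m^2$. For $M\ge2D$, its optimal loss is $\Theta(\max\{1,\sqrt{m/\log(M/D)}\})$.*

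### 4.2 Nearly lossless lifts

When the eccentricity is bounded, linearly many objectives bring the loss arbitrarily close to one. The next theorem identifies the rate.

**Theorem 4.** *For every $d>1$ there is $C_d$ such that, for every integer $R\ge C_d$,*
$$R^{-1/d^2}e^{-C_d\sqrt{\log R}}\le\Lambda(D,RD,d)-1\le R^{-1/d^2}e^{C_d\sqrt{\log R}}.$$
*The upper bound holds for every $D$. The lower bound holds for every $D\ge D_0(d,R)$.*

Thus loss $1+\epsilon$ takes $D\epsilon^{-d^2+o(1)}$ objectives, where first $D\to\infty$ and then $\epsilon\to0$. The exponent tends to one as $d\downarrow1$, although ellipsoids need only $2D$ objectives for every $\epsilon$.

The proof explains the exponent as $(d^2-1)+1$. A factor $\epsilon^{-(d^2-1)}$ is needed to find rows well enough aligned with a normal of the target. A further factor $\epsilon^{-1}$ is needed because the dual weight must be spread over about $D/\epsilon$ such rows.

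### 4.3 The two extremes

**Theorem 5.** *Every $\mathcal T$ has a lift with at most $\lceil8D2^D\log(18D)\rceil$ rows and loss exactly one.*

The count $D2^D$ of Wu et al. is therefore, up to a logarithm, enough for a lift that loses nothing, provided the rows are chosen differently. By Theorem 3, exponential growth is necessary.

**Proposition 2.** *Every lift with $M\le D$ has infinite loss. For $D<M\le2D$, some lift has loss at most $d(\mathcal T)\sqrt{\lceil M/(M-D)\rceil}$. For $M=D+1$, the optimal loss is within a factor of four of the Banach–Mazur distance from $(\mathbb R^D,\|\cdot\|)$ to $\ell_1^D$.*

## 5 Conclusion

One extra objective makes any convex target a lower set. Preserving statistical efficiency takes about $D\exp(\Theta(d^2))$ objectives in the worst case at eccentricity $d$.

Our lower bounds concern objective-wise pessimism on linear lifts, and they do not apply to all offline learners. We count objectives and make no claim about running time. We have not determined the optimal base of the exponential in Theorem 5. Nor have we determined the worst-case loss when $M-D=o(D)$, which by Proposition 2 contains the classical problem of the largest distance to $\ell_1^D$.

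## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 1

**(a) implies (b).** The set $\mathcal Y=\operatorname{conv}\{|Bu|:u\in\mathcal T\}$ is compact and consists of the sums appearing in Definition 2. Suppose $\theta\in\mathcal T^\circ\setminus B^\top\Omega_\lambda$. By separation and rescaling, there is $x$ with
$$\max_{w\in\Omega_\lambda}w\cdot Bx\le\lambda<\theta\cdot x .$$

If $Bx\notin\mathcal Y-\mathbb R_+^M$, a second separation gives a nonzero $w\ge0$ with $w\cdot Bx>\max_{y\in\mathcal Y}w\cdot y>0$. Rescaling so that this maximum is $\lambda$ puts $w$ in $\Omega_\lambda$ and contradicts the display. Hence $Bx\le y$ for some $y\in\mathcal Y$. By (a), $\theta\cdot x\le\|x\|\le\lambda$, which is again a contradiction.

**(b) implies (c).** Define $\mathcal L$ by the inequalities
$$w\cdot y\le\sup_{x\in\mathcal W^*}w\cdot Bx,$$
one for each $w\in\Omega_\lambda$ such that $B^\top w$ has dual norm one. This is a closed convex lower set. By (b), every unit functional occurs as $B^\top w$, so the preimage of $\mathcal L$ is $\mathcal W^*$. For $\theta=B^\top w$,
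$$w\cdot\Big(Bx+\sum_j|Bv_j|\Big)\le\theta\cdot x+\lambda\sum_j\|v_j\|.$$
The right side is the maximum of $\theta$ over the ball in (c), which gives the required membership.

**(c) implies (d), and (d) implies (a).** The first implication is immediate. For the second, suppose $Bx\le\sum_j|Bv_j|$ and $\sum_j\|v_j\|\le1$. Then $\lambda^{-1}\sum_j|Bv_j|\in\mathcal L$. Since $\mathcal L$ is a lower set, $Bx/\lambda\in\mathcal L$, and so $\|x\|\le\lambda$. ∎

### A.2 Proof of Theorem 1

Fix $k$ and write $w=w^k$. Validity gives
$$0\le Q_h^k-Bc_h-\mathcal P_hV_{h+1}^k\le2\sum_j|Bz_j|+2\sum_{s'}\Gamma_h(\cdot,\cdot,s')|V_{h+1}^k(s')|. \tag{1}$$
By backward induction, $V_h^k\ge BV_h^{\pi^k}$. It follows that $|V_h^k|\le V_h^k+2|BV_h^{\pi^k}|$.

Put
$$\Delta_h=w\cdot(V_h^k-BV_h^\pi),\qquad m_h=\max_s\Delta_h(s)+3\lambda H.$$
All true values have norm at most $H$ and $w\in\Omega_\lambda$, so $w\cdot|V_h^k(s)|\le m_h$ for every $s$. Greediness and (1) give
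$$\Delta_h(s)\le\sum_a\pi_h(a\mid s)\big[\mathcal P_h\Delta_{h+1}+2\lambda\gamma_h^c+2m_{h+1}\gamma_h^P\big](s,a). \tag{2}$$

By the assumption on $\pi$, (2) implies $m_h+\lambda H\le(1+2/H)(m_{h+1}+\lambda H)$. Since $m_{H+1}=3\lambda H$, we get $m_h\le4e^2\lambda H\le30\lambda H$. Unrolling (2) now yields $\Delta_1(s_1)\le2\lambda U(\pi)$. By the definition of $F^*$,
$$f_k(w^k)\le F(V^\pi)+2\lambda U(\pi).$$

A subgradient of $F$ at $V^{\widehat\pi}$ lies in $\mathcal T^\circ$, so it equals $B^\top\bar w$ for some $\bar w\in\Omega_\lambda$. Using $\bar w\ge0$ and $V_1^k\ge BV_1^{\pi^k}$,
$$F(V^{\widehat\pi})=\bar w\cdot BV^{\widehat\pi}-F^*(B^\top\bar w)\le\frac1K\sum_kf_k(\bar w)\le\frac1K\sum_kf_k(w^k)+\epsilon_K .$$
The last two displays prove the theorem. ∎

### A.3 Proof of Theorem 2

**The instance.** The initial state has two actions. The *decoy* has known total cost $x/(64\sqrt n)$, whose norm is $2r\le1$.

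The *good* action has cost zero and moves to state $(j,l)$ with known probability $p_j/L$, where $j\le J$ and $l\le L=\lceil C\log(2J/\xi)\rceil$. That state has a single action, whose observed cost is $\pm u_j$ with a fair sign. The good action therefore has value zero.

The empirical cost at $(j,l)$ is $\zeta_{jl}u_j$, where the $\zeta_{jl}$ are independent averages of $n$ signs.

**Part (i).** By Hoeffding's inequality, with probability at least $1-\xi/2$, all $|\zeta_{jl}|$ are at most $\sqrt{2\log(4JL/\xi)/n}$. Taking this multiple of $u_j$ as the only vector $z$ at $(j,l)$ proves (i).

**Part (ii).** Since $\mathbb E\zeta_{jl}^4\le3/n^2$, the Paley–Zygmund inequality and symmetry show that each of the events $\pm\zeta_{jl}\ge1/(2\sqrt n)$ has probability at least $3/32$. With probability at least $1-\xi/2$, each event then occurs for at least $L/16$ indices $l$, for every $j$.

Every permitted pessimistic cost at $(j,l)$ dominates $(\zeta_{jl}Bu_j)_+$. The pessimistic value of the good action is therefore at least
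$$\frac1{32\sqrt n}\sum_jp_j|Bu_j|>\frac{Bx}{64\sqrt n}$$
in every coordinate. The decoy strictly dominates every other policy. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3 and Corollary 1

**Upper bound.** The following lemma supplies one lift that serves all bodies in a common position.

**Lemma 1 (Gaussian lift).** *If $M\ge CD$, there is $B\in\mathbb R^{M\times D}$ with the following property. Whenever $d>1$, $d^{-1}\mathbb B\subseteq\mathcal T\subseteq\mathbb B$, $t\ge1$ and $\bar\Phi(t)\ge C\ell e^{-\ell}$,*
$$\lambda(\mathcal T,B)\le\max_{0\le q\le1}\left\{q+\frac{Cd}t\left[\exp\Big(-\frac{q^2t^2}{2(d^2-q^2)}\Big)+\frac{\ell^{3/2}e^{-\ell}}{\bar\Phi(t)}\right]\right\}. \tag{3}$$

Its proof is deferred to Appendix B.5.1.

When $\ell$ exceeds an absolute constant, take $t=\sqrt\ell$. The bracket in (3) is then at most two, which gives the bound.

For bounded $\ell$, or for $d=1$, use the doubling lift padded with repeated rows. For $\theta\in\mathcal T^\circ$, the weight $w=(\theta_+,\theta_-)$ satisfies $w\cdot|Bv|\le\|\theta\|_2\|v\|_2\le d\|v\|$. Proposition 1 gives loss at most $d$.

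**Lower bound.** We use a body that has small volume but contains a well-spread family of long vectors.

**Lemma 2 (Volume obstruction).** *Suppose $\operatorname{vol}(\mathcal T)\le\operatorname{vol}(\varrho\mathbb B)$. Suppose also that a finitely supported random vector $u\in\mathcal T$ satisfies $\mathbb E|b\cdot u|\ge c_0\|b\|_2/\sqrt D$ for all $b$. Then for every lift with $M\ge2D$, there is $x$ with $Bx\le\mathbb E|Bu|$ and $\|x\|\ge c_0/(10\varrho\sqrt\ell)$.*

Its proof is deferred to Appendix B.5.2.

Kashin's theorem provides two orthonormal bases, together denoted $u_1,\dots,u_{2D}$, such that $\sum_j|b\cdot u_j|\ge c\sqrt D\|b\|_2$ for all $b$. Let
$$\mathcal T=\operatorname{conv}\big(\{\pm u_j\}\cup d^{-1}\mathbb B\big),$$
so that $d(\mathcal T)\le d$.

Any point of $\operatorname{conv}\{\pm u_j\}$ is within Euclidean distance $D^{-1/2}\le1/d$ of an average of $D$ of these vectors. To see this, sample them independently from a representing distribution and compute the variance. There are at most $\binom{5D-1}D\le32^D$ such averages. Hence $\mathcal T$ is covered by $32^D$ balls of radius $2/d$.

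Lemma 2 applies with $\varrho=64/d$ and $u$ uniform on the $u_j$. Together with $\lambda\ge1$, this proves Theorem 3.

**The nuclear norm.** Here $d(\mathcal T)\le\sqrt m$, which gives the upper bound.

For the lower bound, take $u=\sigma\tau^\top/m$ with independent uniform sign vectors $\sigma,\tau$. Khintchine's inequality, applied twice, gives $c_0=1/2$. Urysohn's inequality bounds the volume radius by half the mean width. For a standard Gaussian matrix $G$, it allows us to take $\varrho=\mathbb E\|G\|_{\rm op}/\mathbb E\|G\|_F\le C/\sqrt m$. Lemma 2 completes the proof. ∎

### B.2 Proof of Theorem 4

Put $\ell=\log R$, $\kappa=\sqrt{d^2-1}$ and $t=\kappa\sqrt{2\ell}/d$. This choice balances two quantities:
$$Re^{-t^2/2}=e^{t^2/(2\kappa^2)}=R^{1/d^2}. \tag{4}$$

**Upper bound.** For large $R$, Lemma 1 applies. By (4), the second term in the bracket of (3) is at most $R^{-1/d^2}e^{O_d(t)}$. In particular, the bracket is at most two.

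If $q\le1-2Cd/t$, the expression in (3) is at most one. For the remaining $q$,
$$\frac{q^2t^2}{2(d^2-q^2)}\ge\frac{t^2}{2\kappa^2}-O_d(t),$$
so the first term in the bracket is also at most $R^{-1/d^2}e^{O_d(t)}$. This proves the upper bound.

**The hard body.** Fix $d$ and $R$, let $M=RD$, and let $D\to\infty$. For a standard normal $Z$, put
$$r=\min\{\kappa,1/2\},\qquad Q=4R\,\mathbb E\big[(Z+1)^2\mathbf 1\{Z>t-1\}\big].$$
By (4), $Q\le R^{1/d^2}e^{O(t)}$.

Given unit rows $b_1,\dots,b_M$, call a unit vector $e$ *typical* if the numbers $x_i=b_i\cdot e$ satisfy
$$\max_i|x_i|\le r/16,\qquad\sum_{i:\,x_i>t/\sqrt D}x_i^2\le Q. \tag{5}$$

We claim that there are unit vectors $e_1,\dots,e_{D^3}$, with $|e_j\cdot e_l|\le1/2$ for $j\ne l$, such that every choice of unit rows has a typical $e_j$.

Draw the $e_j$ independently and uniformly. The inner-product condition holds with probability tending to one. Fix a $D^{-1/2}$-net of the sphere with at most $(3\sqrt D)^D$ points. For rows $b_i'$ in the net and a uniform $e$, write $x_i'=b_i'\cdot e$ and consider the conditions
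$$\max_i|x_i'|\le r/32,\qquad\sum_i(x_i'+D^{-1/2})^2\,\mathbf 1\{x_i'>(t-1)/\sqrt D\}\le Q. \tag{6}$$

The first fails with probability $o(1)$. Since $\sqrt D x_i'$ converges to $Z$ in law and in moments, Markov's inequality shows that the second fails with probability at most $1/4+o(1)$. Both estimates are uniform in the rows.

The probability that some tuple of net rows fails (6) for every $e_j$ is thus at most $(3\sqrt D)^{RD^2}2^{-D^3}=o(1)$. For large $D$, condition (6) for the nearest net rows implies (5). This proves the claim.

Now define
$$\mathcal T=\mathbb B\cap\bigcap_j\{v:|e_j\cdot v|\le1/d\}.$$
It contains $d^{-1}\mathbb B$, so $d(\mathcal T)\le d$.

**A consequence of small loss.** Let $B$ have loss $1+\epsilon$. Normalize its rows and choose a typical $e=e_j$.

Call $z\perp e$ *admissible* if $\|z\|_2\le\kappa$ and $|e_l\cdot z|\le1/2$ for all $l$. For such $z$, we have $(e+z)/d\in\mathcal T$. Every $z\perp e$ with $\|z\|_2\le r$ is admissible.

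Apply Proposition 1 to $de\in\mathcal T^\circ$ and divide the resulting weight by $d$. We obtain $w\ge0$ with $\sum_iw_ib_i=e$ and $\sum_iw_i|b_i\cdot(e+z)|\le1+\epsilon$. Without the absolute values, the last sum equals one. Therefore
$$\sum_iw_ix_i=1,\qquad\sum_iw_i(x_i+b_i\cdot z)_-\le\epsilon/2\quad\text{for every admissible }z. \tag{7}$$
We use the second relation to bound the positive terms of the first.

**Weakly aligned rows.** Suppose $0<x_i\le t/\sqrt D$. Draw $z$ uniformly from the sphere of radius $\kappa$ in $e^\perp$. By spherical concentration, it is admissible with probability $1-o(1)$. Uniformly over these rows, $\sqrt D\,b_i\cdot z$ converges in law to $N(0,\kappa^2)$.

For large $D$, the event that $z$ is admissible and $b_i\cdot z\le-(t+1)/\sqrt D$ thus has probability at least $\frac12\bar\Phi((t+1)/\kappa)$. On this event, $(x_i+b_i\cdot z)_-\ge x_i/t$. Averaging (7) gives
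$$\sum_{i:\,0<x_i\le t/\sqrt D}w_ix_i\le\frac{\epsilon t}{\bar\Phi((t+1)/\kappa)}. \tag{8}$$

**Strongly aligned rows.** By (5), the rows with $x_i>t/\sqrt D$ can be split greedily into at most $1+256Q/r^2$ groups $I$, each with $\sum_{i\in I}x_i^2\le r^2/128$.

For one group, take independent fair signs $\sigma_i$ and set
$$z=4\sum_{i\in I}\sigma_ix_i(b_i-x_ie).$$
Then $z\perp e$ and $\mathbb E\|z\|_2^2\le r^2/8$. Hence $z$ is admissible with probability at least $7/8$.

For $i\in I$, the variable $b_i\cdot z$ equals $4\sigma_ix_i(1-x_i^2)$ plus an independent symmetric variable. It is therefore at most $-2x_i$ with probability at least $1/4$. So with probability at least $1/8$, the vector $z$ is admissible and $(x_i+b_i\cdot z)_-\ge x_i$.

Averaging (7) gives $\sum_{i\in I}w_ix_i\le4\epsilon$. Summing over groups,
$$\sum_{i:\,x_i>t/\sqrt D}w_ix_i\le4\epsilon\,(1+256Q/r^2). \tag{9}$$

By (7), the left sides of (8) and (9) add up to at least one. By (4), both right sides are at most $\epsilon R^{1/d^2}e^{O_d(t)}$. This proves the lower bound. ∎

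### B.3 Proof of Theorem 5

We choose the rows so that every $\theta\in\mathcal T^\circ$ is an average of rows within dual distance one of it.

Let $\delta=1/(6D)$. Take a $\delta$-net of $\mathcal T^\circ$ in the dual norm and a $\delta$-net of the unit sphere of $\|\cdot\|$. Each can be chosen with at most $(18D)^D$ points. Draw $M=\lceil8D2^D\log(18D)\rceil$ rows independently and uniformly from $2\mathcal T^\circ$.

For net points $\theta_0$ and $v_0$, choose $\eta\in\mathcal T^\circ$ with $\eta\cdot v_0=1$. Consider the set
$$\theta_0+2\delta\eta+(1-3\delta)\{\phi\in\mathcal T^\circ:\phi\cdot v_0\ge0\}.$$
It lies in $\theta_0+(1-\delta)\mathcal T^\circ$, and its points $b$ satisfy $(b-\theta_0)\cdot v_0\ge2\delta$. A random row belongs to it with probability $2^{-D-1}(1-3\delta)^D\ge2^{-D-2}$. Since
$$(18D)^{2D}(1-2^{-D-2})^M<1,$$
some choice of nonzero rows meets all these sets.

For every net point $\theta_0$ and every unit $v$, there is then a row $b\in\theta_0+(1-\delta)\mathcal T^\circ$ with $(b-\theta_0)\cdot v\ge\delta$. By separation, the convex hull of the rows in $\theta_0+(1-\delta)\mathcal T^\circ$ contains $\theta_0+\delta\mathcal T^\circ$. Hence every $\theta\in\mathcal T^\circ$ is a convex combination $\sum_iw_ib_i$ of rows in $\theta+\mathcal T^\circ$.

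Let $\|v\|=1$, and put $q=\theta\cdot v$ and $y_i=(b_i-\theta)\cdot v$. For the rows used, $q$ and $y_i$ lie in $[-1,1]$, so $|q+y_i|\le1+qy_i$. Since $\sum_iw_iy_i=0$,
$$w\cdot|Bv|=\sum_iw_i|q+y_i|\le1 .$$
Thus $w\in\Omega_1$, and Proposition 1 gives loss one. ∎

### B.4 Proof of Proposition 2

If $M\le D$, some nonzero $x$ satisfies $Bx\le0$. Its multiples show that the loss is infinite.

For $D<M\le2D$, divide the $M$ coordinates into $M-D$ blocks of size at most $m=\lceil M/(M-D)\rceil$. Position $\mathcal T$ between $d(\mathcal T)^{-1}\mathbb B$ and $\mathbb B$. Let $B$ be a Euclidean isometry onto the space of vectors with zero sum in every block. Within a block,
$$\|y_-\|_2^2\le\|y_-\|_1^2=\|y_+\|_1^2\le(m-1)\|y_+\|_2^2.$$
For $x$ as in Definition 2, we have $\|(Bx)_+\|_2\le\sum_j\|v_j\|_2\le1$. Hence $\|x\|\le d(\mathcal T)\sqrt m$.

Finally, let $M=D+1$ and suppose the loss is finite. The rows then positively span $\mathbb R^D$, so we may rescale them to sum to zero. The lift becomes an isomorphism onto $E=\{y:\sum_iy_i=0\}$, which we equip with the $\ell_1$ norm.

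For $y\ge0$, the simplex $\{z\in E:z\le y\}$ contains zero. Its vertices are obtained by subtracting $\|y\|_1$ from one coordinate of $y$. The unit ball of $E$ is the convex hull of the half-differences of coordinate vectors, so the preimage of this simplex has diameter $2\|y\|_1\|B^{-1}\|$.

The largest $\|y\|_1$ among the sums in Definition 2 is $\|B\|$. Therefore
$$\|B\|\,\|B^{-1}\|\le\lambda(\mathcal T,B)\le2\|B\|\,\|B^{-1}\|.$$
Deleting one coordinate maps $E$ onto $\ell_1^D$ with distortion at most two, which finishes the proof. ∎

### B.5 Supporting lemmas and proofs

#### B.5.1 Proof of Lemma 1

**Choice of rows.** Draw the rows independently from the standard Gaussian measure $\mu$, and let $\widehat\mu$ be their empirical measure.

Intersections of at most two halfspaces have VC dimension $O(D)$. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) give an absolute $C_1\ge1$ such that, with probability at least $3/4$, all such sets $E$ satisfy
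$$|\widehat\mu(E)-\mu(E)|\le\tfrac12\mu(E)+\eta,\qquad\eta=C_1\ell e^{-\ell}. \tag{10}$$

Let $k=\lfloor3\eta M\rfloor$. For large $\ell$ we have $D\le k\le M$, so there are at most $e^{k(\ell+1)}$ index sets of size at most $k$. Gaussian concentration and a union bound show that, with probability at least $3/4$,
$$\max_{|I|\le k}\Big\|\sum_{i\in I}b_i\Big\|_2\le\sqrt k\big(\sqrt D+3\sqrt{k\ell}\big)\le C\eta M\sqrt\ell. \tag{11}$$
Fix rows satisfying (10) and (11). Put $p=\bar\Phi(t)$. By hypothesis, we may assume $p\ge8\eta$.

**Exact representation.** We claim that every unit vector $e$ can be written as $\sum_iw_ib_i$, where $0\le w_i\le8/(Mpt)$ and $w_i=0$ unless $b_i\cdot e\ge t$.

The set of such sums is compact, convex and contains zero. It suffices to show that its support function at $x$ is at least $e\cdot x$ whenever $e\cdot x>0$.

Let $x^\perp=x-(e\cdot x)e$. The set $\{b:b\cdot e\ge t,\ b\cdot x^\perp\ge0\}$ has Gaussian measure at least $p/2$. By (10), it contains at least $Mp/8$ rows. Each of them satisfies $b_i\cdot x\ge t\,e\cdot x$. Giving them the maximal weight proves the claim.

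**The negative part.** Let $v=\alpha e-\beta u$, where $\alpha\ge0$, $\beta>0$, and $u\perp e$ is a unit vector. Put $s=\alpha t/\beta$. Rows of positive weight satisfy $(b_i\cdot v)_-\le\beta(b_i\cdot u-s)_+$. Therefore
$$w\cdot|Bv|=\alpha+2\sum_iw_i(b_i\cdot v)_-\le\alpha+\frac{16\beta}{pt}\int_s^\infty\widehat\mu\{b\cdot e\ge t,\ b\cdot u>y\}\,dy .$$

We split the integral at $y_0=\sqrt{2\ell}$. By (10), the part below $y_0$ is at most
$$\tfrac32p\int_s^\infty\bar\Phi(y)\,dy+\eta y_0\le pe^{-s^2/2}+\eta y_0.$$

The part above $y_0$ is at most $M^{-1}\sum_i(b_i\cdot u-y_0)_+$. Since $\bar\Phi(y_0)\le\eta$, (10) shows that at most $k$ rows contribute. By (11), this part is at most $C\eta\sqrt\ell$. Altogether,
$$w\cdot|Bv|\le\alpha+\frac{C\beta}t\Big[e^{-\alpha^2t^2/(2\beta^2)}+\frac{\ell^{3/2}e^{-\ell}}p\Big]. \tag{12}$$
If $\beta=0$, the left side is simply $\alpha$.

**Application to $\mathcal T$.** For nonzero $\theta\in\mathcal T^\circ$, take $e=\theta/\|\theta\|_2$ and multiply the weights by $\|\theta\|_2\le d$.

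Let $v\in\mathcal T$. Changing its sign if necessary, we may assume $q=\theta\cdot v\in[0,1]$. Then $\|\theta\|_2\alpha=q$ and $\|\theta\|_2^2\beta^2\le d^2-q^2$. Now (12) and Proposition 1 give (3). ∎

#### B.5.2 Proof of Lemma 2

Normalize the rows to have Euclidean length one, and let $E=\{x:|b_i\cdot x|\le\sqrt{2\ell}\text{ for all }i\}$.

Šidák's (1967) inequality states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $2\bar\Phi(\sqrt{2\ell})\le D/M\le1/2$,
$$\mu(E)\ge(1-D/M)^M\ge4^{-D}.$$

Put $s=\sqrt D/(7\varrho)$. Using $\operatorname{vol}(\mathbb B)\le(2\pi e/D)^{D/2}$,
$$\mu(s\mathcal T)\le(2\pi)^{-D/2}\operatorname{vol}(s\varrho\mathbb B)\le(\sqrt e/7)^D<4^{-D}.$$
Hence some $x'\in E$ has $\|x'\|>s$.

The vector $x=c_0x'/\sqrt{2\ell D}$ satisfies $b_i\cdot x\le c_0/\sqrt D\le\mathbb E|b_i\cdot u|$ for every $i$, and $\|x\|\ge c_0/(10\varrho\sqrt\ell)$. ∎
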